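# A Short Proof of the Perron–Frobenius Theorem for Generalized $\mathcal M$-Tensor Pairs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ma, Ding and Wei showed that a generalized $\mathcal M$-tensor pair of dimension at least two has a positive eigenpair, unique up to scaling of the eigenvector. We give a one-page proof that uses only a comparison of monomials and the extreme value theorem. Their statement also asserts that no other nonnegative eigenvalue has a nonnegative eigenvector. This clause is false in general, and we determine exactly when it holds. As applications, we prove convergence of their Noda iterations when the shifts stay bounded away from one and the relative residuals tend to zero, and we shorten the proof of quadratic convergence for their Newton–Noda iteration with step halving.

***Key words.*** generalized tensor eigenproblem, Perron–Frobenius theorem, weak irreducibility, $\mathcal M$-tensor, Noda iteration

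## 1 Introduction

Eigenvalues of tensors go back to Qi [15] and Lim [9], and eigenvalues of tensor pairs to Chang, Pearson and Zhang [4]. For a real tensor $\mathcal A=(a_{i_1\ldots i_m})$ of order $m$ and dimension $n$, we abbreviate the vector $\mathcal Ax^{m-1}$ to $A(x)$, so that
$$A_i(x)=\sum_{i_2,\ldots,i_m=1}^n a_{ii_2\ldots i_m}x_{i_2}\cdots x_{i_m},\qquad i\in[n]=\{1,\ldots,n\}.$$
We do the same for other tensors. If $A(x)=\mu B(x)$ with $x\ne0$, then $\mu$ is an *eigenvalue* of the pair $(\mathcal A,\mathcal B)$ with *eigenvector* $x$. Inequalities and quotients of vectors are taken componentwise, $\min x$ and $\max x$ are the extreme components of $x$, and $\|\cdot\|$ is the Euclidean norm.

Put $\mathcal C=\mathcal B-\mathcal A$. Following Ma, Ding and Wei [12], we call $(\mathcal A,\mathcal B)$ a *generalized $\mathcal M$-tensor pair* if it satisfies four conditions.

- **(C1)** All entries of $\mathcal A$ are nonnegative.
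- **(C2)** $\mathcal A$ is weakly irreducible: for each nonempty proper $S\subset[n]$, some entry $a_{ii_2\ldots i_m}>0$ has $i\in S$ and at least one $i_q\notin S$.
- **(C3)** $C(v)>0$ for some $v>0$.
- **(C4)** $c_{ii_2\ldots i_m}\le0$ whenever $(i_2,\ldots,i_m)\ne(i,\ldots,i)$.

Bapat, Olesky and van den Driessche [1] developed the Perron–Frobenius theory of such pairs for matrices. For a single nonnegative tensor, Chang, Pearson and Zhang [3] treated the irreducible case, and Friedland, Gaubert and Han [7] the weakly irreducible case. The result for tensor pairs is [12, Theorems 2.1 and 2.2], which we prove in the following form.

**Theorem 1.1.** Let $m,n\ge2$ and let $(\mathcal A,\mathcal B)$ be a generalized $\mathcal M$-tensor pair.

1. There are $s>0$ and $x_*>0$ with $A(x_*)=sC(x_*)$.
2. Every positive eigenvector of $(\mathcal A,\mathcal C)$ is a multiple of $x_*$, and so has eigenvalue $s$.
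3. Any nonnegative eigenvector of $(\mathcal A,\mathcal C)$ that is not a multiple of $x_*$ has its eigenvalue in $[0,s)$. In particular, up to scaling, $x_*$ is the only nonnegative eigenvector for $s$.

The same statements hold for $(\mathcal A,\mathcal B)$, with $\lambda=s/(1+s)\in(0,1)$ in place of $s$.

For $n=1$ the theorem is trivial if $\mathcal A\neq0$ and false otherwise, so we assume $m,n\ge 2$ throughout.

Our statement departs from [12] in one clause. Theorem 2.2 there says that $s$ is the only nonnegative eigenvalue with a *nonnegative* eigenvector, although its proof considers only positive eigenvectors. That clause fails in general (Example 2.1). Proposition 2.1 proves it for every pair for which it is true.

The proof in [12] works with the implicitly defined map $C^{-1}\circ A$. It needs the solvability theory of $\mathcal M$-tensor equations [6] to define this map and show that it is monotone. Existence then comes from a theorem of Gaubert and Gunawardena [8], and uniqueness from the inverse function theorem and a theorem of Nussbaum [14]. One could instead reduce to a single tensor and quote [7], but the proof in [7] rests on the same two theorems. Later criteria, such as those of Lins [10], also belong to the general theory of order-preserving maps.

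In this paper we maximize $\min_i C_i(x)/A_i(x)$ directly, and one comparison lemma gives both existence and uniqueness. The proof uses no inverse map, derivative, fixed point theorem or earlier Perron–Frobenius theorem. When $\mathcal C$ is the unit tensor, it also reproves the existence and uniqueness of the positive eigenvector of a weakly irreducible nonnegative tensor.

The ingredients have precedents. The max–min method is Wielandt's [17], and Schneider and Turner [16] used it for nonlinear maps. Shrinking the coordinates whose constraints are slack is a familiar device in such problems. Our compactness estimate is an explicit version of the boundedness of super-eigenspaces in [8, Theorem 4]. The comparison lemma is close to an argument of Yang and Yang [18, Lemma 3.1], who apply it after taking the eigenvector from [7]. Our contribution is to combine these ideas on the pair itself, where the comparison also produces the eigenvector.

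Section 2.1 contains the entire proof of Theorem 1.1, and Section 2.2 treats eigenvectors with zero components. Section 3 gives applications to the algorithms of [12], and Section 4 concludes.

## 2 Tensor eigenproblem for generalized $\mathcal M$-tensor pairs

### 2.1 Existence and uniqueness

Taking $S=\{i\}$ in (C2) shows that $A(x)>0$ for $x>0$. Hence
$$r_i(x)=\frac{C_i(x)}{A_i(x)},\qquad t(x)=\min_i r_i(x)$$
are continuous on the positive vectors and invariant under positive scaling.

**Lemma 2.1.** Let $x>0$ and $0\le y\le x$, and suppose that $S=\{i:y_i=x_i\}$ is nonempty and proper. Then
$$C_i(y)\ge C_i(x)\quad\text{and}\quad A_i(y)\le A_i(x)\qquad\text{for all } i\in S,$$
and the second inequality is strict for some $i\in S$.

*Proof.* We have $y_{i_2}\cdots y_{i_m}\le x_{i_2}\cdots x_{i_m}$, with equality exactly when all $i_q\in S$. By (C1) and (C2), this gives the claims about $A$. By (C4), the only monomial of $C_i$ that can have a positive coefficient is $x_i^{m-1}$, and it is unchanged for $i\in S$. $\square$

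We first obtain the eigenvector.

**Theorem 2.1.** The function $t$ has a maximum $t_*>0$ over the positive vectors, and $C(x_*)=t_*A(x_*)$ for some $x_*>0$.

*Proof.* Let $\tau=t(v)$, which is positive by (C3). The set
$$K=\{x:\ \min x=1,\ C(x)\ge\tau A(x)\}$$
is closed and nonempty. Let $a$ be the smallest positive entry of $\mathcal A$, and let $\gamma=\max_i|c_{i\ldots i}|$. Sort the components of $x\in K$ as $1=\xi_1\le\cdots\le\xi_n$. For $k<n$, apply (C2) to the indices of the first $k$ of them. We obtain an index $i$ with $x_i\le\xi_k$ and $A_i(x)\ge a\xi_{k+1}$. Thus
$$\tau a\,\xi_{k+1}\le\tau A_i(x)\le C_i(x)\le\gamma\,\xi_k^{m-1}.$$
By induction on $k$, the set $K$ is bounded. So $t$ attains a maximum $t_*\ge\tau$ on $K$, and by scaling this is its maximum over all positive vectors.

Among all maximizers, choose $x$ for which the nonempty set $S=\{i:r_i(x)=t_*\}$ has the fewest elements. Suppose that $S\ne[n]$, and form $y>0$ by slightly decreasing every component of $x$ outside $S$. For $i\notin S$ we still have $r_i(y)>t_*$, by continuity. For $i\in S$, Lemma 2.1 gives
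$$C_i(y)\ge C_i(x)=t_*A_i(x)\ge t_*A_i(y),\tag{2.1}$$
with strict inequality for at least one $i$. Then $y$ is a maximizer with fewer ratios equal to $t_*$, a contradiction. Hence $S=[n]$, and we take $x_*=x$. $\square$

The same inequality gives uniqueness.

**Theorem 2.2.** If $y\ge0$ is not a multiple of $x_*$, then $C_i(y)>t_*A_i(y)$ for some $i$. If moreover $y>0$, then $C_j(y)<t_*A_j(y)$ for some $j$.

*Proof.* Scale $y$ so that $\max(y/x_*)=1$. Lemma 2.1 gives (2.1) with $x=x_*$, strictly for some $i$. If $y>0$, scale it instead so that $\min(y/x_*)=1$. The lemma with the two vectors exchanged gives an index $j$ with $C_j(y)\le C_j(x_*)=t_*A_j(x_*)<t_*A_j(y)$. $\square$

*Proof of Theorem 1.1.* Part 1 holds with $s=1/t_*$, and then $A(x_*)=\lambda B(x_*)$.

If $y>0$ is an eigenvector of either pair, its eigenvalue is nonzero because $A(y)>0$. So all the ratios $r_i(y)$ are equal, and Theorem 2.2 gives part 2.

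For a vector $y$ as in part 3, Theorem 2.2 gives an index with $0\le A_i(y)<sC_i(y)$, or equivalently $0\le A_i(y)<\lambda B_i(y)$. The $i$-th eigenvalue equation places the eigenvalue in $[0,s)$ or $[0,\lambda)$, respectively. $\square$

### 2.2 Bounds and eigenvectors with zero components

The Collatz–Wielandt bounds and the result on shifts in [12, Section 2] follow at once.

**Corollary 2.1.** If $x\ge0$ and $C(x)>0$, then $x>0$ and
$$\min\frac{A(x)}{C(x)}\le s\le\max\frac{A(x)}{C(x)},\qquad \underline\rho(x):=\min\frac{A(x)}{B(x)}\le\lambda\le\max\frac{A(x)}{B(x)}=:\overline\rho(x).$$
For $\mu\in(\lambda,1]$, the tensor $\mu\mathcal B-\mathcal A$ has nonpositive off-diagonal entries and maps $x_*$ to a positive vector. It is thus a nonsingular $\mathcal M$-tensor, by the characterization in [5].

*Proof.* By (C4), $x_i=0$ would give $C_i(x)\le0$. The bounds now follow from Theorem 2.2. Finally, $\mu\mathcal B-\mathcal A=\mu\mathcal C-(1-\mu)\mathcal A$ and $\mu B(x_*)-A(x_*)=(\mu/\lambda-1)A(x_*)>0$. $\square$

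The smaller eigenvalues allowed by Theorem 1.1(3) can occur, as a variant of [18, Example 2.3] shows.

**Example 2.1.** Let $A(x)=(x_1^2+x_1x_2,\ x_1x_2+x_2^2)^\top$ and $C(x)=(x_1^2,\ x_2^2)^\top$. Conditions (C1)–(C4) hold, with $s=2$ and $x_*=(1,1)^\top$. However, $(1,0)^\top$ is an eigenvector of $(\mathcal A,\mathcal C)$ with eigenvalue $1$.

**Proposition 2.1.** For a generalized $\mathcal M$-tensor pair, $s$ is the only eigenvalue of $(\mathcal A,\mathcal C)$ with a nonnegative eigenvector if and only if both of the following hold.

- **(a)** $A(e_j)\ne0$ for every standard basis vector $e_j$.
- **(b)** There is no nonempty proper $Z\subset[n]$ with $a_{ii_2\ldots i_m}=c_{ii_2\ldots i_m}=0$ for all $i\in Z$ and $i_2,\ldots,i_m\notin Z$.

*Proof.* By Theorem 1.1, we must decide when every nonnegative eigenvector is positive.

Assume (a) and (b), and let $A(y)=s'C(y)$ with $0\ne y\ge0$. We know that $s'\ge0$. By (a) we have $A(y)\ne0$, so $s'>0$. For $i\in Z=\{i:y_i=0\}$ we have $0\le A_i(y)=s'C_i(y)\le0$. The terms of each of these two sums have one sign, so all terms vanish. Now (b) forces $Z=\emptyset$.

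If (a) fails, some $e_j$ is an eigenvector with eigenvalue $0$.

If (b) fails for $Z$, let $\mathcal A',\mathcal C',v'$ be the restrictions to the indices outside $Z$. Then $C'(v')>0$ by (C3) and (C4). Add $\varepsilon>0$ to every entry of $\mathcal A'$ to obtain $\mathcal A'_\varepsilon$. By Theorem 1.1 and Corollary 2.1, or trivially in dimension one, $(\mathcal A'_\varepsilon,\mathcal C')$ has a positive unit eigenvector with positive eigenvalue at most $\max\big(A'_\varepsilon(v')/C'(v')\big)$. A subsequential limit as $\varepsilon\to0$ is a nonnegative eigenpair of $(\mathcal A',\mathcal C')$. Extend its vector by zeros on $Z$. The equations indexed by $Z$ read $0=0$, so we have an eigenvector of $(\mathcal A,\mathcal C)$ that is nonnegative but not positive. $\square$

Both conditions hold when $\mathcal A$ is irreducible in the sense of [3], and hence always for matrices.

## 3 Convergence analysis

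This section is not needed for Theorem 1.1. It treats the versions of Noda's iteration [13] proposed in [12] for a generalized $\mathcal M$-tensor pair.

Normalize $\|x_*\|=1$. The estimate in the proof of Theorem 2.1 works for every $\tau>0$. It shows that
$$K_\tau=\{x>0:\ \|x\|=1,\ t(x)\ge\tau\}$$
is compact. On $K_\tau$, the components of $A$, $B$ and $C$ lie between positive constants, and $\overline\rho=1/(1+t)$.

### 3.1 The convergence of MTNI, GTNI and IGTNI

These three methods solve
$$\rho_kB(y)-A(y)=g_k,\qquad y>0,$$
and set $x_{k+1}=y/\|y\|$. The modified iteration (MTNI) takes $g_k=C(x_k)$, and the generalized iteration (GTNI) takes $g_k=A(x_k)$. The inexact iteration (IGTNI) takes $g_k=A(x_k)+f_k$ with $|f_k|<A(x_k)$. A nonsingular $\mathcal M$-tensor equation with positive right-hand side has a unique positive solution [6, Theorem 3.2], so the step is defined when $\rho_k\in(\lambda,1]$ and $g_k>0$.

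After division by $\rho_k\|y\|^{m-1}$, each method has the form
$$C(x_{k+1})-\sigma_kA(x_{k+1})=D_k\big(\alpha_kA(x_k)+\beta_kC(x_k)\big),\tag{3.1}$$
where $\sigma_k=(1-\rho_k)/\rho_k$, $\alpha_k,\beta_k\ge0$, and $D_k$ is a nonnegative diagonal matrix. For the exact methods, $D_k=I$.

**Lemma 3.1.** Let $x,y>0$, $C(x)\ge0$, $\sigma>0$ and $\alpha,\beta\ge0$ satisfy
$$C(y)-\sigma A(y)=\alpha A(x)+\beta C(x).$$
Then $t(y)>t(x)$, unless $x$ and $y$ are both multiples of $x_*$.

*Proof.* Rescale $y,\alpha,\beta$ so that $\max(y/x)=1$. Put $\ell=t(y)\ge\sigma$, and suppose that $\ell\le t(x)$. From $C(x)\ge\ell A(x)$ and $A(x)\ge A(y)$ we get $C(y)\ge(\sigma+\alpha+\beta\ell)A(y)$. Hence $(1-\beta)\ell\ge\sigma+\alpha>0$, and therefore $(1-\beta)C(x)\ge(\sigma+\alpha)A(x)$. This says that
$$C(x)-\sigma A(x)\ge C(y)-\sigma A(y),$$
which contradicts Lemma 2.1 unless $y=x$. In that case $(1-\beta)C(x)=(\sigma+\alpha)A(x)$, and Theorem 1.1(2) applies. $\square$

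**Theorem 3.1.** Let positive unit vectors $x_k$ satisfy (3.1), with $C(x_0)\ge0$, $\inf_k\sigma_k>0$ and $D_k\to I$. Then $x_k\to x_*$ and $\overline\rho(x_k)\to\lambda$.

*Proof.* Put $\tau=\inf_k\sigma_k$. By induction, $x_k\in K_\tau$ for $k\ge1$. Equation (3.1) then shows that $\sigma_k,\alpha_k,\beta_k$ are bounded.

Let $\ell=\liminf t(x_k)$. Choose a subsequence along which $t(x_{k+1})\to\ell$ and $(x_k,x_{k+1},\sigma_k,\alpha_k,\beta_k)$ converges. The limit $(x,y,\sigma,\alpha,\beta)$ satisfies the hypotheses of Lemma 3.1, with $t(y)=\ell\le t(x)$. Thus $y=x_*$ and $\ell=t_*$. Every limit point of $(x_k)$ therefore maximizes $t$, and equals $x_*$ by Theorem 2.2. $\square$

**Remark 3.1.** MTNI starts with $C(x_0)>0$ and $\rho_0=\overline\rho(x_0)$, and then uses $\rho_k=(1+\varepsilon)\overline\rho(x_k)$. Suppose that $x_0\neq x_*$ and $(1+\varepsilon)\overline\rho(x_0)<1$. Lemma 3.1 shows inductively that $\overline\rho(x_k)$ is nonincreasing, so Theorem 3.1 applies.

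In GTNI and IGTNI, the shifts are nonincreasing from $\rho_0=1$, and $C(x_k)>0$ for $k\geq1$. The theorem applies as soon as some $\rho_k<1$, provided for IGTNI that $f_k/A(x_k)\to0$.

These provisos do not appear in the convergence statements of [12], and we do not claim convergence without them. We also make no claim about the rates of these three methods.

### 3.2 The convergence of GNNI

The generalized Newton–Noda iteration (GNNI) starts from a positive unit vector $x_0$ with $C(x_0)>0$. Fix $\eta>0$; for $m\ge4$, $\eta=0$ is also allowed. Put $\rho_k=\overline\rho(x_k)$ and $M_k=\rho_kB-A$, and let $J_k$ be the Jacobian of $M_k$ at $x_k$. Determine a unit vector $y_k$ and a scalar $\delta_k>0$ by
$$J_ky_k=\delta_kB(x_k).$$
With $z_k(\theta)=(m-2)x_k+\theta y_k$, let $\theta_k$ be the first of $1,\frac12,\frac14,\ldots$ for which
$$M_k(z_k(\theta))\ge\frac{\theta\delta_k}{1+\eta}B(x_k).\tag{3.2}$$
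Then set $x_{k+1}=z_k(\theta_k)/\|z_k(\theta_k)\|$.

The proof below condenses the approach of Liu, Guo and Lin [11], which [12] follows. It uses two standard matrix facts [2, Chapter 6]. Let $J$ be an irreducible matrix with nonpositive off-diagonal entries, and let $x>0$ satisfy $Jx\ge0$.

- **(F1)** If $Jx\ne0$, then $J$ is invertible and $J^{-1}>0$.
- **(F2)** If $Jx=0$, then $Jp\le0$ holds only for multiples $p$ of $x$.

**Theorem 3.2.** Unless it stops at $x_*$, this iteration is defined for all $k$, and $\rho_k\downarrow\lambda$ and $x_k\to x_*$. Moreover, $\theta_k=1$ for large $k$. Each of $\rho_k-\lambda$, $\|x_k-x_*\|$ and $\overline\rho(x_k)-\underline\rho(x_k)$ tends to zero at least quadratically.

*Proof.* Let $\tau=t(x_0)$, and suppose that $x_k\in K_\tau\setminus\{x_*\}$. Since $0<\rho_k<1$, conditions (C1), (C2) and (C4) make $J_k$ irreducible with nonpositive off-diagonal entries. Euler's identity gives $J_kx_k=(m-1)M_k(x_k)$, which is nonnegative and nonzero. By (F1), $y_k$ exists and is positive.

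For $m=2$, (3.2) holds with $\theta=1$. For $m\ge3$, Taylor's formula gives
$$M_k(z_k(\theta))\ge(m-2)^{m-2}\theta\delta_kB(x_k)-O(\theta^2),$$
uniformly in $k$. As $(m-2)^{m-2}>1/(1+\eta)$, the halving stops with $\theta_k\ge\min(1,c\delta_k)$ for a constant $c>0$.

By (3.2), $M_k(x_{k+1})>0$. Hence $x_{k+1}\in K_\tau$, and for a constant $c'>0$,
$$\rho_k-\rho_{k+1}=\min\frac{M_k(z_k(\theta_k))}{B(z_k(\theta_k))}\ge c'\theta_k\delta_k .$$
Since $\rho_k\geq\lambda$, it follows that $\delta_k\to0$. At any limit point $(x,y,J)$ of $(x_k,y_k,J_k)$, we have $Jy=0$ and $\|y\|=1$. Here $J$ is the Jacobian of $\overline\rho(x)B-A$ at $x\in K_\tau$, so (F1) forces $Jx=0$. Thus $x$ is a positive eigenvector, and $x_k\to x_*$.

For the rate, let $J_*=\lim J_k$. The closed cone $\{p:\min p\le0\le\max p\}$ contains all differences of positive unit vectors, but no nonzero multiple of $x_*$. By (F2) and compactness, there is a constant $L>0$ with
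$$\|p\|\le L\max(Jp)\tag{3.3}$$
for all $p$ in this cone and all $J$ near $J_*$.

Since $J_k(y_k-x_k)\le\delta_kB(x_k)$, we obtain $y_k-x_k=O(\delta_k)$. Put
$$u_k=\frac{z_k(1)}{m-1}=x_k+\frac{y_k-x_k}{m-1}.$$
Taylor's formula and Euler's identity give
$$M_k(u_k)=\frac{\delta_k}{m-1}B(x_k)+O(\delta_k^2).$$
By homogeneity, (3.2) therefore holds with $\theta=1$ for large $k$. Dividing by $B(u_k)=B(x_k)+O(\delta_k)$, we find that every component of $A(x_{k+1})/B(x_{k+1})$ equals
$$\rho_k-\frac{\delta_k}{m-1}+O(\delta_k^2).$$
By Corollary 2.1, so does $\lambda$. Hence $\delta_k=O(\rho_k-\lambda)$ and
$$0\le\rho_{k+1}-\lambda\le\overline\rho(x_{k+1})-\underline\rho(x_{k+1})=O\big((\rho_k-\lambda)^2\big).$$
This proves the claims for $\rho_k-\lambda$ and $\overline\rho(x_k)-\underline\rho(x_k)$.

Finally, expanding $\lambda B-A$ at $x_*$ gives
$$J_*(x_*-x_k)\le(\rho_k-\lambda)B(x_k)+O(\|x_k-x_*\|^2).$$
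So $\|x_k-x_*\|=O(\rho_k-\lambda)$ by (3.3). The reverse estimate holds because $\overline\rho$ is Lipschitz near $x_*$, and the claim for $x_k$ follows. $\square$

## 4 Conclusions

The Perron pair of a generalized $\mathcal M$-tensor pair of dimension at least two comes from maximizing a single continuous function. One comparison of monomials shows that a suitable maximizer is an eigenvector and that it is the only positive one up to scaling. Other nonnegative eigenvectors exist exactly when one of the two conditions in Proposition 2.1 fails. Under its stated assumptions, Theorem 3.1 also covers arbitrary nonnegative combinations of $A(x_k)$ and $C(x_k)$ as right-hand sides. These belong to the family of iterations suggested at the end of [12]. We have not studied which combination is most efficient.
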